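\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Pf}{\mathcal P_f}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Randomized Max-Vertex-Coverage Interdiction\\ below the Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Randomized Max-Vertex-Coverage Interdiction (RMVCI), a leader protects a random independent set of one matroid on the vertices of an edge-weighted graph. A follower attacks an independent set of a second matroid and collects the weight of the edges covered by attacked, unprotected vertices. Wang and Wang gave a polynomial-time $2$-approximation algorithm for the leader and asked for the best achievable ratio.

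We go below the factor $2$ for arbitrary graphs and matroids. For every $\eps\in(0,1/3]$, a $(2-\eps)$-approximate strategy can be computed deterministically in time $2^{O(n^{C\eps})}$ times a polynomial in the input size, where $n$ is the number of vertices and $C$ is an absolute constant. In particular, RMVCI has a polynomial-time algorithm with ratio $2-\Omega(\log\log n/\log n)$. The strategy randomizes over at most $n+1$ sets. In the other direction, a short reduction from Unique Games shows that every constant ratio below $2$ is hard to attain in polynomial time.

The algorithm packs the graph with reweighted subgraphs that have few large eigenvalues, lists the sparse cuts of these subgraphs, and combines the listed sets into a matroid base by a greedy rule.
\end{abstract}

\section{Introduction}

Interdiction problems ask how a limited defensive budget should be spent against an adversary who reacts optimally. They are bilevel programs in which the defender is the leader and the adversary is the follower; Smith and Song~\cite{SS20} survey the area. When the follower's problem is NP-hard, the leader cannot even evaluate a given strategy. A natural remedy is to optimize a simpler function that stays within a known factor of the follower's value.

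Wang and Wang~\cite{WW26} developed this approach for a randomized interdiction game with a vertex-coverage payoff. Their surrogate counts an edge once for each endpoint that is successfully attacked. It depends only on the leader's marginal probabilities, and minimizing it gives a $2$-approximation. To our knowledge, this is the best guarantee known for the problem.

The loss of a factor $2$ is inherent in that surrogate. Take two disjoint edges of weight one, let the leader protect any two vertices, and let the follower attack everything. Protecting both ends of one edge concedes $1$, and protecting one end of each edge concedes $2$, yet both choices minimize the surrogate. A better algorithm has to correlate its decisions, so that the vertices it leaves exposed tend to be adjacent to one another. We show how to do this under arbitrary matroid constraints.

\subsection{The problem and our results}

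An instance of \emph{Randomized Max-Vertex-Coverage Interdiction} (RMVCI) consists of an edge-weighted graph on $n$ vertices and two matroids on the vertex set. The leader announces a distribution over independent sets of the first matroid, from which the protected set is drawn. The follower knows the distribution but not the draw, and attacks an independent set of the second matroid. The leader pays the expected weight of the edges that have an attacked, unprotected endpoint.

Our main result is a trade-off between running time and approximation ratio:
\[
\text{ratio }\ 2-\eps\qquad\text{in time}\qquad 2^{O(n^{C\eps})}\cdot\poly(\text{input size}).
\]
The parameter $\eps$ may depend on $n$. A small constant $\eps$ gives a constant ratio below $2$ in subexponential time. Taking $\eps$ of order $\log\log n/\log n$ gives polynomial time. The result is asymptotic, and we have not tried to optimize the large constant $C$.

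The factor $2$ is nearly lost only if the leader has a response whose exposed set has almost minimum volume and almost no outgoing edges, in a suitable weighting of the graph. We do not try to find this hidden set. We compute a list of clusters which includes clusters that lie almost inside it and together carry a noticeable share of its edges. A matroid exchange inequality then shows that a greedy choice among the clusters saves more on doubly counted edges than it pays in volume.

\paragraph{Our contributions.}
\begin{itemize}
\item We prove the above trade-off for general matroids given by independence oracles (Theorem~\ref{thm:main}). As in~\cite{WW26}, the algorithm is deterministic and the strategy has support at most $n+1$.
\item We obtain a polynomial-time ratio of $2-\Omega(\log\log n/\log n)$ (Corollary~\ref{cor:poly}). This appears to be new even for the special case of Minimum $k$-Vertex Cover.
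\item We observe that the Unique Games Conjecture, for which a proof has recently appeared~\cite{OAI26}, makes every constant ratio below $2$ NP-hard (Theorem~\ref{thm:hard}). Polynomial-time improvements on~\cite{WW26} are therefore confined to the lower-order term.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} fixes notation. Section~\ref{sec:frame} reduces the game to answering one fractional attack. Section~\ref{sec:follower} turns this task into a problem about matroid bases, which Section~\ref{sec:base} solves. Section~\ref{sec:leader} proves the main theorem and the hardness result, and Section~\ref{sec:disc} lists open questions.

\subsection{Related work}

The closest work is that of Wang and Wang~\cite{WW26}, who introduced RMVCI. Besides the $2$-approximation, they showed that the follower's linear relaxation has integrality gap $4/3$. They set this relaxation aside as a surrogate for the leader because it involves pairwise protection probabilities. We return to it and optimize it approximately. The passage from approximate responses to mixed strategies uses the ellipsoid technique of Carr and Vempala~\cite{CV02}, which Hellerstein, Lidbetter and Pirutinsky~\cite{HLP19} applied to zero-sum games.

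\paragraph{Vertex coverage.}
The follower solves a maximum vertex coverage problem under a matroid constraint~\cite{HS23}, for which the standard tool is pipage rounding~\cite{AS04,CCPV11}. If the follower is unconstrained and the leader has a cardinality budget, RMVCI becomes Minimum $k$-Vertex Cover: choose $k$ vertices that cover edges of least total weight. The $k$ vertices of least weighted degree give ratio $2$. Gandhi and Kortsarz~\cite{GK15} ruled out smaller constants under the Small-Set Expansion Hypothesis. Approximation schemes with running time exponential in $k$ are given in~\cite{GLL18,Man19}.

\paragraph{Threshold rank and hypercontractivity.}
Arora, Barak and Steurer~\cite{ABS15} obtained their subexponential algorithm for Unique Games by splitting a graph into parts with few eigenvalues near $1$ and then applying the subspace enumeration of Kolla and Tulsiani (see~\cite{Kol11}). Section~\ref{sec:base} follows this plan, and Lemma~\ref{lem:list} is a weighted form of the enumeration theorem in~\cite{ABS15}. Steurer~\cite{Ste10} showed that one gains by keeping only a small fraction of the edges, an idea we also use. In these two decompositions, the number of eigenvalues above $1-\gamma$ is a power of $n$ whose exponent grows like $\gamma^{1/3}$ and $\gamma^{1/2}$, respectively. Our polynomial-time ratio needs an exponent linear in $\gamma$, and a guarantee that holds inside an unknown and possibly tiny set.

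We obtain both by a local search on a $p\to q$ operator norm, one move of which is Boyd's power iteration~\cite{Boy74}. Deriving bounds on return probabilities from hypercontractivity is classical; see Diaconis and Saloff-Coste~\cite{DS96}. The link between hypercontractive norms and small-set expansion was developed by Barak et al.~\cite{BBH12}.

\paragraph{Submodular gains with linear costs.}
Our greedy step weighs a gain in weighted matroid rank against a linear cost. Objectives of this type were studied by Sviridenko, Vondr\'ak and Ward~\cite{SVW17}. We prove the inequality we need directly.

\section{Preliminary and problem formulation}\label{sec:model}

\paragraph{Notation.}
Let $G=(V,E)$ be a simple graph with $|V|=n$ and non-negative rational edge weights $w$. For $X\subseteq V$, the \emph{coverage} $w(X)$ is the weight of the edges with an endpoint in $X$, and $\partial X$ is the set of edges with exactly one endpoint in $X$. We write $\chi^X$ for the incidence vector of $X$, and $z(X)=\sum_{v\in X}z_v$ for $z\in\mathbb R^V$. For $b\in\mathbb R_{\ge0}^E$, let $|b|$ be the sum of its entries, $b[X]$ the sum over the edges inside $X$, and $\deg_b(v)=\sum_{e\ni v}b_e$. Thus
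\begin{equation}\label{eq:deg}
\deg_b(X)=2b[X]+b(\partial X).
\end{equation}
Throughout, $\poly$ denotes a fixed polynomial in the input size.

\paragraph{RMVCI under matroid constraints.}
The leader's matroid $\mathcal M_l=(V,\mathcal I_l)$ and the follower's matroid $\mathcal M_f=(V,\mathcal I_f)$ are given by independence oracles. The polytope $\Pf=\operatorname{conv}\{\chi^A:A\in\mathcal I_f\}$ has a polynomial-time separation oracle~\cite{Cun84}. A \emph{strategy} is a distribution $\pi$ on $\mathcal I_l$. We set
\[
\Theta(\pi)=\max_{A\in\mathcal I_f}\sum_{S\in\mathcal I_l}\pi(S)\,w(A\setminus S),
\qquad \OPT=\min_\pi\Theta(\pi),
\]
and call $\pi$ \emph{$\alpha$-approximate} if $\Theta(\pi)\le\alpha\,\OPT$.

Enlarging a protected set never hurts the leader, so it suffices to use bases of $\mathcal M_l$. We describe a base $S$ by its \emph{exposed set} $T=V\setminus S$ and write $\pi_T=\pi(V\setminus T)$. The exposed sets are the bases of the dual matroid, and we denote their family by $\cB$. Linear functions can be optimized over $\cB$ by the greedy algorithm.

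We use the following result only to learn the scale of $\OPT$.

\begin{lemma}[{\cite[Lemmas 4--6 and Theorem 2]{WW26}}]\label{lem:scale}
One can compute in polynomial time a number $\Lambda$ and a strategy $\pi$ with support at most $n+1$ such that $\OPT\le\Theta(\pi)\le\Lambda\le2\,\OPT$.
\end{lemma}

\section{An approximation framework based on responses}\label{sec:frame}

For $T\in\cB$ and a fractional attack $x\in\Pf$, define
\[
L_T(x)=\sum_{e\in E}w_e\min\{1,\ x(e\cap T)\}.
\]
This function is concave in $x$, and $L_T(\chi^A)=w(A\cap T)$. Its average over $T\sim\pi$ is the objective of the follower's linear relaxation in~\cite{WW26}. We call $T$ an \emph{$\alpha$-response} to $x$ if $L_T(x)\le\alpha\,\OPT$. The definition compares the relaxed payoff directly with the true optimum, so the integrality gap is not paid as a separate factor.

\begin{proposition}\label{prop:frame}
Let $1\le\alpha\le2$ and let $\delta\in(0,1)$ be rational. Suppose that an oracle returns an $\alpha$-response to every rational $x\in\Pf$. Then an $(\alpha+\delta)$-approximate strategy with support at most $n+1$ can be computed in oracle time polynomial in the input size and $1/\delta$.
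\end{proposition}

\begin{proof}
Compute $\Lambda$ by Lemma~\ref{lem:scale}. If $\Lambda=0$, the strategy of that lemma is optimal, so assume $\Lambda>0$. For $\cT\subseteq\cB$ and rational $\lambda$, let
\[
Q(\cT,\lambda)=\{x\in\Pf:\ L_T(x)\ge\lambda\ \text{ for all }T\in\cT\}.
\]
Each $L_T$ is a minimum of affine functions. Hence $Q(\cT,\lambda)$ is a polytope, and the encoding length of each defining inequality has a polynomial bound independent of $\cT$. Given a separation oracle, the ellipsoid method finds a point of such a polytope, or declares it empty, in oracle-polynomial time~\cite[Chapter 6]{GLS88}. We may assume that it queries a point before returning it.

Run the method on $Q(\cB,\lambda)$ for $\lambda=i\delta\Lambda/2$, $i=1,2,\dots$, and treat a query $x$ as follows. If $x\notin\Pf$, return a violated inequality of $\Pf$. Otherwise, obtain an $\alpha$-response $T$. If $L_T(x)\ge\lambda$, abort the run. If not, record $T$ and return the constraint that an affine piece of $L_T$ active at $x$ is at least $\lambda$.

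A run can abort only if $\lambda\le\alpha\,\OPT$. So the first run that does not abort comes after $O(1/\delta)$ runs, and it has
\[
\lambda\le\alpha\,\OPT+\delta\Lambda/2\le(\alpha+\delta)\OPT.
\]
This run accepts no point, so it declares emptiness. Let $\cT$ be the family it records. All the answers it received are also valid for $Q(\cT,\lambda)$, and therefore $Q(\cT,\lambda)=\varnothing$.

Next, delete members of $\cT$ one at a time as long as $Q(\cT,\lambda)$ stays empty. Each test takes polynomial time. By Helly's theorem, a minimal family of convex sets in $\mathbb R^n$ with empty intersection has at most $n+1$ members. So we end with $1\le|\cT|\le n+1$. The minimax theorem for concave--linear functions gives
\[
\min_{\pi}\max_{x\in\Pf}\sum_{T\in\cT}\pi_TL_T(x)=\max_{x\in\Pf}\min_{T\in\cT}L_T(x)<\lambda,
\]
where $\pi$ ranges over distributions on $\cT$. For fixed $\pi$, the inner maximum on the left is a linear program over the polytope
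\[
\{(x,y):\ x\in\Pf,\ \ 0\le y_{T,e}\le1,\ \ y_{T,e}\le x(e\cap T)\ \ \forall\,T\in\cT,\ e\in E\},
\]
which does not depend on $\pi$. An optimal vertex provides a separation oracle for the outer minimization, so a minimizer $\pi$ can be found in polynomial time. Restricting $x$ to integral points gives $\Theta(\pi)<\lambda$.
\end{proof}

\section{The follower's fractional attacks}\label{sec:follower}

To recognize a good response to $x\in\Pf$, we need a lower bound on $\OPT$ in terms of $x$. It comes from the multilinear extension of the payoff,
\[
F_T(x)=\sum_{e\in E}w_e\Bigl(1-\prod_{v\in e\cap T}(1-x_v)\Bigr).
\]

\begin{lemma}\label{lem:pipage}
For every $x\in\Pf$, we have $\min_{T\in\cB}F_T(x)\le\OPT$.
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal strategy supported on bases. The set function $A\mapsto\sum_T\pi_Tw(A\cap T)$ is monotone and submodular, with multilinear extension $\sum_T\pi_TF_T$. For such a function, pipage rounding turns any point of a matroid polytope into an independent set without decreasing the multilinear extension (\cite{CCPV11}; see also the proof of \cite[Theorem 1]{WW26}). Hence $\sum_T\pi_TF_T(x)\le\Theta(\pi)=\OPT$.
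\end{proof}

The next lemma shows that the relaxation is almost exact whenever the linear surrogate is off by almost $2$.

\begin{lemma}\label{lem:compare}
Fix $x\in\Pf$, and put $c_v=x_v\deg_w(v)$ and $a_{uv}=w_{uv}\max\{0,x_u+x_v-1\}$. Then $\deg_a\le c$, and every $T\in\cB$ satisfies
\[
L_T(x)=c(T)-a[T],\qquad F_T(x)\ge\tfrac12c(T),\qquad L_T(x)\le2F_T(x)-\tfrac12c(T).
\]
\end{lemma}

\begin{proof}
Since $a_{uv}\le w_{uv}x_v$, we have $\deg_a\le c$. Fix an edge $e$ and let $s=x(e\cap T)\in[0,2]$. The edge contributes $w_es$ to $c(T)$, $w_e\max\{0,s-1\}$ to $a[T]$, and $w_e\min\{1,s\}$ to $L_T(x)$. This gives the identity. Its contribution to $F_T(x)$ is at least $w_e(s-s^2/4)\ge w_es/2$. It remains to check that
\[
\min\{1,s\}\le2(s-s^2/4)-s/2=(3s-s^2)/2.
\]
For $s\le1$ this says $s^2\le s$, and for $1\le s\le2$ it says $(s-1)(s-2)\le0$.
\end{proof}

\section{The leader's response problem}\label{sec:base}

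Lemma~\ref{lem:compare} leads to the following problem, in which the follower no longer appears. We are given $c\in\mathbb Q_{\ge0}^V$ and $a\in\mathbb Q_{\ge0}^E$ with $\deg_a\le c$, and we seek $T\in\cB$ of small
\[
\cost(T)=c(T)-a[T].
\]
Let $D=\min_{T\in\cB}c(T)$. The minimum cost lies between $D/2$ and $D$. We show how to beat $D$ when the minimum is close to $D/2$. Put $\eps_0=10^{-20}$ and $C_0=25\cdot10^4$.

\begin{theorem}\label{thm:base}
Let $\eps$ be rational with $1/n\le\eps\le\eps_0$. In deterministic time $2^{O(n^{C_0\eps})}\poly$, one can find $T\in\cB$ with $\cost(T)\le D$ and the following property. If some $T^*\in\cB$ has $\cost(T^*)\le(\frac12+\eps)D$, then $\cost(T)\le(1-\eps)D$.
\end{theorem}

The proof occupies this section. If $D=0$, a base minimizing $c$ suffices, so assume $D>0$. The algorithm never refers to $T^*$, and statements involving $T^*$ apply when it exists. We use the parameters
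\[
\gamma=10^4\eps,\qquad R=4n^{25\gamma}=4n^{C_0\eps},\qquad \eta=\frac{\eps^{1/4}}{20},\qquad M=\Bigl\lceil\frac{200}{\eta^2}\Bigr\rceil,\qquad\tau=\frac{\eps}{100n^2}.
\]

\subsection{Reduction to a bipartite graph}

By \eqref{eq:deg} and $\deg_a\le c$,
\[
0\le a(\partial T^*)\le c(T^*)-2a[T^*]=2\cost(T^*)-c(T^*).
\]
Together with $c(T^*)\ge D$, this gives
\begin{equation}\label{eq:Tstar}
c(T^*)\le(1+2\eps)D,\qquad a(\partial T^*)\le2\eps D,\qquad a[T^*]\ge(\tfrac12-\eps)D.
\end{equation}
Define
\[
U=\Bigl\{v\in V:\ \frac{D}{100n}\le c_v\le2D\Bigr\},\qquad S^*=T^*\cap U.
\]
No vertex of $T^*$ has $c_v>2D$, so $c(T^*\setminus U)\le D/100$. Hence $a[S^*]\ge(0.49-\eps)D$.

Split $U$ into two sides as follows. Process the vertices in any order, and place each one so that at least half of the $a$-weight of its edges to earlier vertices crosses between the sides. Let $E'$ be the set of crossing edges of positive $a$-weight. The edges of $E'$ whose later endpoint is in $S^*$ weigh at least $a[S^*]/2$, and those among them that are not inside $S^*$ belong to $\partial T^*$. Therefore
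\begin{equation}\label{eq:inside}
\sum_{e\in E',\ e\subseteq S^*}a_e\ \ge\ \tfrac12a[S^*]-2\eps D\ \ge\ 0.24D.
\end{equation}

\subsection{Pieces with few large eigenvalues}

\begin{definition}
A \emph{piece} is a pair of rational vectors $\sigma\ge0$ on $U$ and $g\ge0$ on $E'$, with $g\ne0$, that satisfies the following conditions.
\begin{enumerate}
\item[(P1)] $\deg_g\le\sigma$ and $\sigma(U)-2|g|\le\tau|g|$.
\item[(P2)] $g_{uv}\le\eta^{-1}a_{uv}\sqrt{\ell_u\ell_v}$ for all $uv\in E'$, where $\ell_v=\sigma_v/c_v$.
\item[(P3)] The matrix $K=(g_{uv}/\sigma_u)_{u,v\in\supp\sigma}$ has at most $R$ eigenvalues in $[1-2\gamma,1]$.
\end{enumerate}
\end{definition}

Here $g_{uv}=0$ for $uv\notin E'$. The matrix $K$ is similar to the symmetric matrix $(g_{uv}/\sqrt{\sigma_u\sigma_v})$ and has row sums at most $1$, so its eigenvalues lie in $[-1,1]$. Multiplying $\sigma$ and $g$ by the same positive rational preserves all three conditions. Condition (P3) will let us list the sparse cuts of a piece, and (P2) will let us carry them back to the weights $a$.

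\begin{lemma}\label{lem:piece}
Suppose we are given $E_0\subseteq E'$ and a nonempty $W\subseteq U$ such that the edges of $E_0$ inside $W$ have $a$-weight at least $c(W)/20$. Then a piece with $\supp g\subseteq E_0$ can be found in polynomial time.
\end{lemma}

\begin{proof}
We first work in exact arithmetic and deal with precision in Step 5. Put
\[
s=\frac{\ln(1/\eps)}{4\ln n}\le\frac14,\qquad p=\frac2{1+s},\qquad q=\frac2{1-s},\qquad t=\lceil2\ln n\rceil,\qquad\xi=\frac{\tau^2}{100}.
\]
The exponents $p<2<q$ are conjugate. For $0\le i\le t$, define
\[
\omega_i=\tfrac12(p/q)^{t-i},\qquad r_i=1/(1-\omega_i).
\]
Then $r_t=2$ and $\omega_0\le\frac12e^{-2st}\le\eps/2$.

Let $H$ be the symmetric matrix on $U$ with $H_{uv}=a_{uv}/\sqrt{c_uc_v}\le1$ for $uv\in E_0$ and zeros elsewhere. Call a vector \emph{one-sided} if it is non-negative, nonzero and supported on one side of $U$. For such a vector $x$, let
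\[
\rho(x)=\|Hx\|_q/\|x\|_p\le n^2.
\]
Let $x^0$ and $x^1$ be the restrictions of $(\sqrt{c_v})_v$ to the two sides of $W$. Since $\|\cdot\|_p\le n^{s/2}\|\cdot\|_2$ and $n^{-s}=\eps^{1/4}$,
\[
(x^1)^\top Hx^0\ge\frac{c(W)}{20}\ge\frac{\|x^0\|_2\|x^1\|_2}{10}\ge2\eta\,\|x^0\|_p\|x^1\|_p.
\]
H\"older's inequality gives $\rho(x^0)\ge2\eta$. We increase $\rho$ by a local search that starts at $x^0$.

\medskip\noindent\emph{Step 1: the pair defined by a vector.}
Let $x$ be the current one-sided vector, scaled so that $\|x\|_p=1$, and let $\rho=\rho(x)\ge\eta$. Powers and products of vectors are taken entrywise. Define
\[
y=(Hx/\rho)^{q-1},\qquad f=x+y,\qquad\sigma=f^p,\qquad g^\circ_{uv}=f_uH_{uv}f_v/\rho,\qquad\nu=\deg_{g^\circ}.
\]
The vectors $x$ and $y$ lie on opposite sides. As $(q-1)p=q$, every $v$ on the side of $y$ has $\nu_v=((Hx)_v/\rho)^q=\sigma_v$, and these numbers sum to $1$. So $|g^\circ|=1$, and both $\sigma$ and $\nu$ have mass $1$ on each side. For each edge $uv$ with $g^\circ_{uv}>0$ and $u\in\supp x$, put
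\[
g_{uv}=g^\circ_{uv}\min\{1,\sigma_u/\nu_u\},
\]
and let $g$ vanish on all other edges. Then $\deg_g\le\sigma$. Since $\sigma_v\le1$ and $p\le2$, we have $f_v\le\sqrt{\sigma_v}$. Together with $\rho\ge\eta$, this proves (P2).

Let $K$ be as in (P3), and define $K^\circ$ in the same way from $g^\circ$. For a function $k$ on $\supp\sigma$, write $\|k\|_{r,\sigma}=(\sum_v\sigma_v|k_v|^r)^{1/r}$. We have $\|fk\|_p=\|k\|_{p,\sigma}$ and $(K^\circ k)_v=f_v^{1-p}(H(fk))_v/\rho$. Using $(p-1)q=p$, we obtain for every one-sided $k$
\begin{equation}\label{eq:transfer}
\|Kk\|_{q,\sigma}\le\|K^\circ k\|_{q,\sigma}\le\frac{\|H(fk)\|_q}{\rho}=\frac{\rho(fk)}{\rho}\,\|k\|_{p,\sigma}.
\end{equation}

\medskip\noindent\emph{Step 2: the search.}
The \emph{test functions} are $\chi^{\supp y}$ and the nonzero functions among
\[
\bigl(K^i\chi^{\{v\}}\bigr)^{r_i/p},\qquad v\in\supp\sigma,\quad0\le i<t.
\]
They are one-sided because the graph is bipartite. If some test function $k$ has $\rho(fk)>(1+\xi)\rho$, replace $x$ by $fk$ and return to Step 1. The search stops after $O(\xi^{-1}\log n)$ moves. At that point, \eqref{eq:transfer} gives
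\begin{equation}\label{eq:hyper}
\|Kk\|_{q,\sigma}\le\|K^\circ k\|_{q,\sigma}\le(1+\xi)\|k\|_{p,\sigma}\qquad\text{for every test function }k.
\end{equation}
We show that the final pair $(\sigma,g)$ satisfies (P1) and (P3).

\medskip\noindent\emph{Step 3: proof of (P1).}
For $k=\chi^{\supp y}$, we have $\|k\|_{p,\sigma}=1$, and $K^\circ k=\nu/\sigma$ on $\supp x$. In this step all sums run over $\supp x$, where both $\sigma$ and $\nu$ are probability distributions. As $q\ge2$, \eqref{eq:hyper} yields $\sum_u\nu_u^2/\sigma_u\le(1+\xi)^2$. By Cauchy--Schwarz,
\[
\sum_u|\nu_u-\sigma_u|\le\Bigl(\sum_u\frac{(\nu_u-\sigma_u)^2}{\sigma_u}\Bigr)^{1/2}\le\sqrt{3\xi}\le\frac\tau5.
\]
Now $|g|=\sum_u\min\{\nu_u,\sigma_u\}=1-\frac12\sum_u|\nu_u-\sigma_u|$ and $\sigma(U)=2$. Hence
\begin{equation}\label{eq:slack}
\sigma(U)-2|g|\le\tau/5\qquad\text{and}\qquad|g|\ge0.9,
\end{equation}
which implies (P1).

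\medskip\noindent\emph{Step 4: proof of (P3).}
We use the Riesz--Thorin interpolation argument for positive operators, which needs \eqref{eq:hyper} only at the test functions. Fix $v\in\supp\sigma$ and $0\le i<t$. Let $\phi=K^i\chi^{\{v\}}$, $r=r_i$ and $\beta=q\omega_i=p\omega_{i+1}\in(0,1)$. Then
\[
\frac1r=(1-\beta)+\frac\beta p,\qquad\frac1{r_{i+1}}=(1-\beta)+\frac\beta q.
\]
The first identity gives $\phi=(\phi^r)^{1-\beta}(\phi^{r/p})^\beta$. H\"older's inequality in each row of $K$ therefore yields
\[
K\phi\le\bigl(K(\phi^r)\bigr)^{1-\beta}\bigl(K(\phi^{r/p})\bigr)^\beta.
\]
Since $\deg_g\le\sigma$, the matrix $K$ does not increase $\|\cdot\|_{1,\sigma}$. Applying H\"older's inequality with the second identity, and then \eqref{eq:hyper}, we get
\begin{align*}
\|K\phi\|_{r_{i+1},\sigma}
&\le\|K(\phi^r)\|_{1,\sigma}^{1-\beta}\,\|K(\phi^{r/p})\|_{q,\sigma}^\beta\\
&\le(1+\xi)\,\|\phi\|_{r,\sigma}^{r(1-\beta)+r\beta/p}=(1+\xi)\|\phi\|_{r,\sigma}.
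\end{align*}
Chaining these $t$ inequalities gives $\|K^t\chi^{\{v\}}\|_{2,\sigma}\le(1+\xi)^t\sigma_v^{1-\omega_0}$. The matrix $K$ is self-adjoint for the inner product weighted by $\sigma$, so
\[
(K^{2t})_{vv}=\sigma_v^{-1}\|K^t\chi^{\{v\}}\|_{2,\sigma}^2\le(1+\xi)^{2t}\sigma_v^{1-2\omega_0}\le2\sigma_v^{1-\eps}.
\]
By concavity and $\sigma(U)=2$,
\begin{equation}\label{eq:trace}
\tr K^{2t}\le2\sum_v\sigma_v^{1-\eps}\le4n^\eps.
\end{equation}
Every eigenvalue contributes non-negatively to this trace. An eigenvalue in $[1-2\gamma,1]$ contributes at least $e^{-8\gamma t}\ge n^{-24\gamma}$. So there are at most $4n^{\eps+24\gamma}\le R$ such eigenvalues.

\medskip\noindent\emph{Step 5: precision.}
Between moves, store $x$ with largest entry $1$ and all entries rounded to a grid whose mesh is a sufficiently small inverse polynomial in $n$. The entries of $H$ are at most $1$ and $\rho\ge\eta\ge1/(20n)$, so this rounding changes $\rho$ by a relative error of at most $\xi/100$. In particular, the rounded starting vector has $\rho\ge\eta$.

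The quantities of Steps 1 and 2 arise from the stored vector by sums, products, quotients, minima and bounded powers of non-negative numbers, with no subtraction. The supports determine which of them vanish, and the others lie between $2^{-\poly}$ and $2^{\poly}$. So they can be computed to any inverse-polynomial relative error in polynomial time. We estimate $\rho(fk)/\rho$ to relative error $\xi/10$ and move if the estimate exceeds $1+\xi/2$. Each move then gains a factor of at least $1+\xi/4$ after rounding. At termination, \eqref{eq:hyper} holds for the exact quantities defined by the stored vector.

Finally, round $\sigma$ up and $g$ down to rationals, with relative error at most $\tau/100$. This preserves (P2), and it preserves (P1) by \eqref{eq:slack}. No entry of $K$ increases, so \eqref{eq:trace} and hence (P3) remain valid.
\end{proof}

One piece may miss $S^*$ altogether. We therefore pack pieces until the remaining edges are sparse inside every vertex set.

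\begin{lemma}\label{lem:pack}
In polynomial time, one can find at most $|E|$ pieces $(\sigma_j,g_j)$ such that, with $\ell_j(v)=\sigma_j(v)/c_v$,
\begin{enumerate}
\item[(a)] $\sum_jg_j\le a$, and $\sum_j\ell_j(v)\le2$ for all $v\in U$;
\item[(b)] $\sum_jg_j[S^*]\ge D/8$;
\item[(c)] $\sum_j\bigl(\sigma_j(S^*)-2g_j[S^*]\bigr)\le3\eps D$.
\end{enumerate}
\end{lemma}

\begin{proof}
At each stage, let $E_0$ be the set of edges $e\in E'$ on which the pieces found so far sum to less than $a_e$. Start with $W=U$, and repeatedly delete from $W$ a vertex $v$ whose $E_0$-edges into $W$ have $a$-weight less than $c_v/10$. If $W$ becomes empty, stop. Otherwise, Lemma~\ref{lem:piece} applies to $E_0$ and the remaining set $W$. Add the resulting piece, scaled by the largest factor that keeps $\sum_jg_j\le a$, and go to the next stage.

Each stage saturates an edge, so there are at most $|E|$ pieces. Lemma~\ref{lem:piece} is always called with the original weights $a$, and its output can be scaled to integers of polynomial length. A stage multiplies the common denominator of the residual capacities by one of these integers. Thus all numbers keep polynomial length.

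By (P1) and $\sum_j|g_j|\le c(U)/2\le nD$,
\begin{equation}\label{eq:deficit}
\sum_j\sum_{v\in U}\bigl(\sigma_j(v)-\deg_{g_j}(v)\bigr)\le\tau nD=\frac{\eps D}{100n},
\end{equation}
and all terms on the left are non-negative. So $\sum_j\sigma_j(v)\le c_v+\eps D/(100n)\le2c_v$ for $v\in U$, which proves (a).

In the last stage, charge each edge of $E_0$ to the endpoint that was deleted first. This shows that the edges of $E_0$ inside $S^*$ weigh at most $c(S^*)/10\le0.11D$. All other edges of $E'$ are saturated, so (b) follows from \eqref{eq:inside}.

By \eqref{eq:deg} and \eqref{eq:deficit}, the sum in (c) is at most $\eps D+\sum_jg_j(\partial S^*)$. An edge of $E'$ that leaves $S^*$ also leaves $T^*$, so (c) follows from \eqref{eq:Tstar}.
\end{proof}

\subsection{Listing the sparse cuts of a piece}

The next lemma is the subspace enumeration of~\cite{Kol11,ABS15}, in the form we need.

\begin{lemma}\label{lem:list}
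Given a piece $(\sigma,g)$, one can list in time $2^{O(R)}\poly$ a family $\cY$ of subsets of $U$ with the following property. For every $S\subseteq U$, some $Y\in\cY$ satisfies
\[
\sigma(Y\triangle S)\le\frac{\sigma(S)}{1000}+\frac8\gamma\bigl(\sigma(S)-2g[S]\bigr).
\]
\end{lemma}

\begin{proof}
We work on $\supp\sigma$, since other vertices affect neither side. Let $B=(g_{uv}/\sqrt{\sigma_u\sigma_v})$ and $\zeta=10^{-5}\gamma$. Compute a symmetric rational matrix $\tilde B$ with $\|\tilde B-B\|\le\zeta$ in operator norm, together with a rational orthonormal eigenbasis. This takes polynomial time, for example by Jacobi's method with rational rotations. Let $\mathcal W$ be the span of the eigenvectors of $\tilde B$ with eigenvalue at least $1-\gamma$. By (P3) and Weyl's inequality, $\dim\mathcal W\le R$.

Using a grid in $\mathcal W$, construct $2^{O(R)}$ vectors $\phi$ such that every point of the unit ball of $\mathcal W$ is within distance $1/200$ of one of them. Let $\cY$ consist of the sets $\{v:\phi_v/\sqrt{\sigma_v}\ge\theta\}$ for all these $\phi$ and all real $\theta$. Each $\phi$ gives at most $n+1$ sets, including the empty set.

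Fix $S$, and put $d=\sigma(S)-2g[S]\ge0$. If $\sigma(S)=0$, take $Y=\varnothing$. Otherwise let $\psi=\sqrt\sigma\,\chi^S$, so that $\|\psi\|_2^2=\sigma(S)$ and $\psi^\top(I-B)\psi=d$. The matrix $(1+\zeta)I-\tilde B$ is positive semidefinite, and its eigenvalues on $\mathcal W^\perp$ are at least $\gamma$. Hence
\[
\gamma\operatorname{dist}(\psi,\mathcal W)^2\le\psi^\top\bigl((1+\zeta)I-\tilde B\bigr)\psi\le d+2\zeta\sigma(S).
\]
Choose $\phi$ within $1/200$ of the projection of $\psi/\|\psi\|_2$ onto $\mathcal W$, and put $\psi'=\|\psi\|_2\,\phi$. Then
\[
\|\psi-\psi'\|_2^2\le\frac{2d}\gamma+4\cdot10^{-5}\sigma(S)+\frac{2\sigma(S)}{200^2}\le\frac{2d}\gamma+\frac{\sigma(S)}{4000}.
\]
The set $Y=\{v:\psi'_v\ge\frac12\sqrt{\sigma_v}\}$ belongs to $\cY$, and each $v\in Y\triangle S$ contributes at least $\sigma_v/4$ to $\|\psi-\psi'\|_2^2$.
\end{proof}

Let $\cY_j$ be the list of the $j$th piece, and let $Y_j\in\cY_j$ be the set that Lemma~\ref{lem:list} provides for $S^*$. Lemma~\ref{lem:pack}(a) gives $\sum_j\sigma_j(S^*)\le2c(S^*)\le3D$. With Lemma~\ref{lem:pack}(c), we obtain
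\begin{equation}\label{eq:Y}
\sum_j\sigma_j(Y_j\triangle S^*)\le\frac{3D}{1000}+\frac{24\eps D}\gamma\le\frac D{100},
\qquad\sum_j\sigma_j(Y_j)\le4D.
\end{equation}

\subsection{From lists to a base}

For $z\in\mathbb R^V$, let $\Phi(z)=\max_{T\in\cB}z(T)$. In particular, $\Phi(-c)=-D$. We shall raise the weights on selected clusters in order to draw them into the maximum-weight base. The following exchange inequality bounds the effect of many such increases, each applied on its own.

\begin{lemma}\label{lem:exchange}
Let $z\in\mathbb R^V$ and $T\in\cB$. Let $d_1,\dots,d_m\in\mathbb R^V_{\ge0}$ and $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_{i:\,d_i(v)>0}\lambda_i\le2$ for every $v$. Then
\[
\sum_i\lambda_i\bigl(\Phi(z+d_i)-\Phi(z)\bigr)\ \ge\ \sum_i\lambda_id_i(T)-2\bigl(\Phi(z)-z(T)\bigr).
\]
\end{lemma}

\begin{proof}
All bases have the same size, so we may add a constant to all entries of $z$ and assume $z\ge0$. Let $\rk$ be the rank function of the matroid with bases $\cB$. Put $V_\theta=\{v:z_v>\theta\}$ and $V^i_\theta=\{v:z_v+d_i(v)>\theta\}$. The greedy algorithm gives
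\[
\Phi(z)=\int_0^\infty\rk(V_\theta)\,d\theta,\qquad\Phi(z+d_i)=\int_0^\infty\rk(V^i_\theta)\,d\theta.
\]
Fix $\theta$. Extend a maximal independent subset of $V_\theta$ to a base by adding a set $I_\theta\subseteq T\setminus V_\theta$. Let $J_\theta=T\setminus(V_\theta\cup I_\theta)$. Since $|I_\theta|=|T|-\rk(V_\theta)$, we have $|J_\theta|=\rk(V_\theta)-|T\cap V_\theta|$. Hence $\int_0^\infty|J_\theta|\,d\theta=\Phi(z)-z(T)$. Moreover,
\[
\rk(V^i_\theta)-\rk(V_\theta)\ge|V^i_\theta\cap I_\theta|=|(V^i_\theta\setminus V_\theta)\cap T|-|V^i_\theta\cap J_\theta|.
\]
The first term on the right integrates to $d_i(T)$. Every $v\in V^i_\theta\cap J_\theta$ has $d_i(v)>0$, so $\sum_i\lambda_i|V^i_\theta\cap J_\theta|\le2|J_\theta|$. Multiply by $\lambda_i$, sum over $i$ and integrate.
\end{proof}

The clusters will be level sets of the functions $\ell_j$. An edge $uv$ lies inside $\{\ell_j>\theta\}$ exactly when $\theta<m_j(uv):=\min\{\ell_j(u),\ell_j(v)\}$. Accordingly, define
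\[
\bar g_j(e)=\min\{g_j(e),\ Ma_em_j(e)\},\qquad h_j(e)=\frac{\bar g_j(e)}{Mm_j(e)}\le a_e,
\]
with $h_j(e)=0$ if $m_j(e)=0$. The truncation from $g_j$ to $\bar g_j$ loses little.

\begin{lemma}\label{lem:trunc}
We have $\sum_j\bar g_j[S^*]\ge0.12D$.
\end{lemma}

\begin{proof}
For $e=uv\in E'$, condition (P2) and the arithmetic--geometric mean inequality give
\[
g_j(e)\le a_e\Bigl(Mm_j(e)+\frac{\max\{\ell_j(u),\ell_j(v)\}}{4M\eta^2}\Bigr).
\]
As $M\eta^2\ge200$, it follows that $g_j(e)-\bar g_j(e)\le a_e(\ell_j(u)+\ell_j(v))/800$. By Lemma~\ref{lem:pack}(a), the sum of these losses over $j$ is at most $a_e/200$. Since $a[S^*]\le c(S^*)/2\le D$, Lemma~\ref{lem:pack}(b) gives $\sum_j\bar g_j[S^*]\ge D/8-D/200=0.12D$.
\end{proof}

\paragraph{The greedy algorithm.}
Maintain a set $Z\subseteq U$ and an edge vector $b$, initially $Z=\varnothing$ and $b=0$, and write $z=\deg_b-c$. A \emph{candidate} is specified by a piece $j$, a set $Y\in\cY_j$ and a threshold $\theta>0$. It consists of the cluster
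\[
X=\{v\in Y\setminus Z:\ \ell_j(v)>\theta\}
\]
and the vector $b'$ that equals $h_j$ on the edges of $E'$ inside $X$ and is zero elsewhere. While some candidate satisfies
\begin{equation}\label{eq:accept}
\Phi(z+\deg_{b'})-\Phi(z)>\frac32|b'|+\frac{c(X)}{200M},
\end{equation}
accept it: add $X$ to $Z$ and $b'$ to $b$. When no candidate satisfies \eqref{eq:accept}, return a base $T$ with $z(T)=\Phi(z)$.

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Accepted clusters are nonempty and pairwise disjoint. So there are at most $n$ of them, and $b\le a$. Each pair $(j,Y)$ gives at most $n+1$ distinct candidates in a round. The total running time is therefore $2^{O(R)}\poly$.

From now on, $Z$, $b$ and $z$ have their final values. Let $\Gamma=\Phi(z)+D$ be the total increase of $\Phi$. Summing \eqref{eq:accept} over the accepted candidates gives
\begin{equation}\label{eq:Gamma}
|b|\le\tfrac23\Gamma,\qquad c(Z)\le200M\Gamma.
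\end{equation}
We have $a[T]\ge b[T]\ge\sum_eb_e(|e\cap T|-1)=\deg_b(T)-|b|$. Hence
\begin{equation}\label{eq:cost}
\cost(T)\le-z(T)+|b|=D-\Gamma+|b|\le D-\Gamma/3.
\end{equation}
In particular, $\cost(T)\le D$. It remains to show that $\Gamma\ge3\eps D$ when $T^*$ exists.

Let $(X_{j,\theta},b_{j,\theta})$ be the candidate specified by $(j,Y_j,\theta)$ at termination. For each $j$, give each distinct nonempty candidate a weight equal to the length of the interval of thresholds that produce it. A vertex $v$ lies in clusters of total weight at most $\sum_j\ell_j(v)\le2$. So Lemma~\ref{lem:exchange} applies to $T^*$ and the vectors $\deg_{b_{j,\theta}}$. By \eqref{eq:Tstar},
\[
\Phi(z)-z(T^*)\le\Gamma-D+c(T^*)\le\Gamma+2\eps D.
\]
None of these candidates satisfies \eqref{eq:accept}, so the lemma yields
\begin{equation}\label{eq:key}
2\Gamma+4\eps D\ \ge\ \sum_j\int_0^\infty\Bigl(\deg_{b_{j,\theta}}(T^*)-\frac32|b_{j,\theta}|-\frac{c(X_{j,\theta})}{200M}\Bigr)d\theta.
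\end{equation}

We evaluate the right-hand side. First, $\sum_j\int_0^\infty c(X_{j,\theta})\,d\theta\le\sum_j\sigma_j(Y_j)\le4D$ by \eqref{eq:Y}. Second, $h_j(e)m_j(e)=\bar g_j(e)/M$, and every edge of $E'$ lies in $U$. Thus
\[
\int_0^\infty\Bigl(\deg_{b_{j,\theta}}(T^*)-\frac32|b_{j,\theta}|\Bigr)d\theta
=\frac1M\sum_{e\in E'}\bar g_j(e)\,\mathbf 1[e\subseteq Y_j\setminus Z]\Bigl(|e\cap S^*|-\frac32\Bigr).
\]
For every edge $e$,
\[
\mathbf 1[e\subseteq Y_j\setminus Z]\Bigl(|e\cap S^*|-\frac32\Bigr)
\ge\frac12\mathbf 1[e\subseteq S^*]-\frac32\mathbf 1[e\text{ meets }Y_j\triangle S^*]-\frac12\mathbf 1[e\text{ meets }Z].
\]
Indeed, if $e\subseteq S^*$, the left side is $\frac12$ unless $e$ meets $S^*\setminus Y_j$ or $Z$, in which case it is $0$. If $e\not\subseteq S^*$, the left side is at least $-\frac32$, and it is nonzero only if $e$ meets $Y_j\setminus S^*$.

By (P1), the edges meeting $Y_j\triangle S^*$ have $\bar g_j$-weight at most $\sigma_j(Y_j\triangle S^*)$. By Lemma~\ref{lem:pack}(a), the edges meeting $Z$ have weight at most $c(Z)$ under $\sum_j\bar g_j$. Using Lemma~\ref{lem:trunc}, \eqref{eq:Y} and \eqref{eq:Gamma} in \eqref{eq:key}, we obtain
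\[
2\Gamma+4\eps D\ \ge\ \frac1M\Bigl(0.06D-0.015D-\frac{c(Z)}2-0.02D\Bigr)\ \ge\ \frac D{40M}-100\Gamma.
\]
Finally, $M\le10^5\eps^{-1/2}$ and $\eps\le10^{-20}$ give $1/(40M)\ge2500\eps$. So $102\,\Gamma\ge2496\,\eps D$, and $\Gamma\ge3\eps D$. By \eqref{eq:cost}, $\cost(T)\le(1-\eps)D$.
\end{proof}

\section{The leader's interdiction problem}\label{sec:leader}

\subsection{Applying the framework}

We first turn Theorem~\ref{thm:base} into the oracle required by Proposition~\ref{prop:frame}.

\begin{lemma}\label{lem:response}
Let $\eps$ be rational with $1/n\le\eps\le2/3$. For every rational $x\in\Pf$, a $(2-\eps)$-response to $x$ can be found deterministically in time $2^{O(n^{\eps/\eps_0})}\poly$.
\end{lemma}

\begin{proof}
Define $c$ and $a$ as in Lemma~\ref{lem:compare}, so that $\cost(T)=L_T(x)$. Let $T^*\in\cB$ minimize $F_T(x)$, and put $\mu=F_{T^*}(x)$. Lemmas~\ref{lem:pipage} and~\ref{lem:compare} give
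\[
D/2\le\mu\le\OPT,\qquad\cost(T^*)\le2\mu-\tfrac12c(T^*).
\]

Suppose that $\eps\le\eps_0$, and let $T$ be the base from Theorem~\ref{thm:base}. The time bound holds because $C_0\le1/\eps_0$. If $\mu\ge(1+\eps)D/2$, then
\[
L_T(x)\le D\le\frac{2\mu}{1+\eps}\le(2-\eps)\OPT.
\]
Otherwise $\cost(T^*)\le2\mu-D/2\le(\frac12+\eps)D$, and therefore
\[
L_T(x)\le(1-\eps)D\le(2-2\eps)\OPT.
\]

If $\eps>\eps_0$, the time bound allows us to minimize the cost by enumerating $\cB$. Since $\cost(T^*)\le c(T^*)$, we have $\frac32\cost(T^*)\le2\mu$. So the minimum cost is at most $\frac43\OPT\le(2-\eps)\OPT$.
\end{proof}

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic algorithm with the following guarantee. Given an instance of RMVCI under general matroid constraints and a rational $\eps\in(0,1/3]$, it computes a $(2-\eps)$-approximate strategy in time $2^{O(n^{C\eps})}\poly$. The strategy is supported on at most $n+1$ sets.
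\end{theorem}

\begin{proof}
Take $C=2/\eps_0$. By adding isolated vertices that are loops of both matroids, we could always enlarge $n$; instances with $n\le2$ have at most two bases and are solved exactly by linear programming, so assume $n\ge3$. If $\eps<1/n$, replace $\eps$ by $1/n$. This only improves the ratio, and the time bound becomes polynomial because $n^{C/n}=O(1)$. Lemma~\ref{lem:response} with parameter $2\eps$ supplies $(2-2\eps)$-responses. Apply Proposition~\ref{prop:frame} with $\alpha=2-2\eps$ and $\delta=\eps$.
\end{proof}

\begin{corollary}\label{cor:poly}
RMVCI under general matroid constraints has a deterministic polynomial-time algorithm with approximation ratio
\[
2-\Omega\Bigl(\frac{\log\log n}{\log n}\Bigr)
\]
and support size at most $n+1$. The same ratio is achievable in polynomial time for weighted Minimum $k$-Vertex Cover.
\end{corollary}

\begin{proof}
For $n\ge3$, choose a rational $\eps$ between $\frac{\ln\ln n}{2C\ln n}$ and $\frac{\ln\ln n}{C\ln n}$. Then $n^{C\eps}\le\ln n$, so the running time in Theorem~\ref{thm:main} is polynomial.

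For Minimum $k$-Vertex Cover, let $\mathcal I_f=2^V$ and let $\mathcal M_l$ be uniform of rank $n-k$. Then $\cB$ consists of the $k$-element sets and $\Theta(\pi)=\sum_T\pi_Tw(T)$. Hence $\OPT$ is the least coverage of a $k$-element set, and the best exposed set used by the computed strategy attains the stated ratio.
\end{proof}

\subsection{The limit of polynomial time}

An instance of Unique Games has a set of variables, an alphabet $\Sigma$ and $m$ constraints. A constraint $(u,v,\varphi)$, where $\varphi$ is a permutation of $\Sigma$, requires that $\varphi$ maps the label of $u$ to the label of $v$. The \emph{value} is the largest fraction of the constraints satisfied by one labeling. We use the following statement.

\begin{quote}
\textbf{(UG)} For every fixed $\delta\in(0,1/2)$, there is a deterministic polynomial-time reduction from 3SAT to Unique Games, over a fixed alphabet and with a simple constraint graph, that maps satisfiable formulas to instances of value at least $1-\delta$ and unsatisfiable formulas to instances of value at most $\delta$.
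\end{quote}

This is the conjecture of Khot~\cite{Kho02}. A proof is given in the recent preprint~\cite[Theorem 1.1]{OAI26}. None of the preceding results depends on it.

\begin{theorem}\label{thm:hard}
Assume \textup{(UG)}, and fix $\eps\in(0,1)$. Computing a $(2-\eps)$-approximate strategy for RMVCI is NP-hard, even if all weights are $1$, $\mathcal M_l$ is a partition matroid and $\mathcal I_f=2^V$. Under the Exponential Time Hypothesis, there is also a $\beta>0$ such that the task cannot be done in time $2^{O(n^\beta)}\poly$.
\end{theorem}

\begin{proof}
Apply (UG) with $\delta=\eps/4$ and form the usual label-extended graph. Its vertices are the pairs $(u,i)$ of a variable and a label. It has an edge between $(u,i)$ and $(v,\varphi(i))$ for every constraint $(u,v,\varphi)$ and every $i\in\Sigma$. The leader may protect at most $|\Sigma|-1$ vertices of each set $\{u\}\times\Sigma$.

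The exposed sets are exactly the labelings. The degrees in an exposed set sum to $2m$, and the edges inside it correspond to the satisfied constraints. The follower may attack all vertices, so $\OPT=(2-\mathrm{value})\,m$, and $\Theta(\pi)$ is easy to evaluate for an explicitly given $\pi$.

For a satisfiable formula, a $(2-\eps)$-approximate strategy has $\Theta(\pi)\le(2-\eps)(1+\delta)m<(2-\delta)m$. For an unsatisfiable formula, every strategy has $\Theta(\pi)\ge(2-\delta)m$. This proves NP-hardness. A formula with $N$ variables yields $n=O(N^\kappa)$ vertices for some $\kappa=\kappa(\eps)$. With $\beta=1/(2\kappa)$, an algorithm as in the second claim would decide 3SAT in time $2^{O(\sqrt N)}$.
\end{proof}

\section{Discussion and Future Directions}\label{sec:disc}

Given (UG), Theorems~\ref{thm:main} and~\ref{thm:hard} answer the question of~\cite{WW26} about the best ratio for RMVCI up to lower-order terms. Unless $\mathrm P=\mathrm{NP}$, no constant below $2$ is attainable in polynomial time, while $2-\Omega(\log\log n/\log n)$ is. For each sufficiently small constant $\eps$, the ratio $2-\eps$ is attainable in time exponential in a small power of $n$, and under the Exponential Time Hypothesis some power of $n$ is needed.

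Three questions remain. First, Theorem~\ref{thm:hard} concerns fixed $\eps$ and does not show that the term $\log\log n/\log n$ is optimal. Second, our constants are far from practical, and the smallest ratio attainable in time $2^{o(n)}$ is unknown to us. Third, Proposition~\ref{prop:frame} uses little beyond the concavity of the relaxed payoff. It would be interesting to find analogues of Theorem~\ref{thm:base} for other payoffs, beginning with coverage in hypergraphs.

\end{document}
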